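# Minimax estimation in circular functional linear models from fragments of the curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the circular functional linear model, Comte and Johannes (2009) estimate the slope at the minimax rate from $n$ complete curves. We determine how much of each curve is needed. The $i$-th regressor is observed only on an arc of length $L_i$. We assume that the arcs cover the circle evenly and that moment bounds of all orders hold. For eigenvalues of order $|k|^{-2a}$, a slope of Sobolev order $p$ and a loss of order $s\in(-a-1/2,p)$, we find the minimax risk up to constants for arbitrary lengths. It equals the classical rate plus an explicit function of the deficits $(1/2-L_i)_+$. For a common length $1/2-h$ the additional term is $h^{2\min(p-s,2a)}$. Thus half of each curve suffices for the classical rate, while any smaller fixed fraction rules out consistency. For unequal lengths the term changes form when $2a-(p-s)$ is a positive even integer. A single data-driven estimator, which needs only an upper bound for $a$, attains these rates. For arcs of a common length we also find the minimax risk under exponentially decaying eigenvalues.

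*Keywords:* Functional fragments; second order stationarity; lower bounds; adaptive estimation; multilevel estimation.

*AMS subject classifications:* Primary 62G05; secondary 62J05, 62C20, 62M15.

## 1 Introduction

Consider a scalar response $Y$ and a random function $X$ on the circle $\mathbb T=\mathbb R/\mathbb Z$, linked by
$$Y=\int_0^1\beta(t)X(t)\,dt+\sigma\varepsilon,\qquad\sigma>0.\tag{1.1}$$
The model is called circular if $X$ is second order stationary, with covariance function $c$, say. The slope $\beta$ then solves the convolution equation $c*\beta=g$, where $g(t)=\mathbb E[YX(t)]$.

Johannes (2009) found the minimax rates in this model. Comte and Johannes (2009) attained them without knowing the smoothness of $\beta$ or the decay of the eigenvalues. The same rates hold without stationarity (Hall and Horowitz, 2007; Cardot and Johannes, 2010; Comte and Johannes, 2012). All these results use complete curves.

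The rates cannot be improved, but the circular structure suggests that they can be reached from less data. The function $g$ can be estimated from short pieces of the curves. The function $c$ is even and periodic, so the lags in $[0,1/2]$ determine it. We therefore suppose that $X_i$ is recorded only on an arc, as happens when a daily or yearly cycle is monitored for part of the period, and we ask how short the arcs may be.

Such data are known as functional fragments. Kraus (2015) and Kneip and Liebl (2020) study the reconstruction of the missing parts, mainly when some curves are complete, and Wang et al. (2021) consider slope estimation from partially observed curves. The recovery of a covariance from short fragments is studied by Descary and Panaretos (2019), Delaigle et al. (2021), Lin et al. (2021) and Waghmare and Panaretos (2022). Closest to our lower bounds is Proposition 1 of Descary and Panaretos (2019), which exhibits distinct smooth covariances with trigonometric eigenfunctions that agree on a band. They also observe that analyticity restores uniqueness. Yan and Yao (2026) obtain minimax rates for the slope under a different kind of incompleteness, namely discrete sampling. We know of no earlier result giving the minimax risk for the slope as a function of the lengths of the fragments.

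Our main result is such a formula. Let the eigenvalues be of order $|k|^{-2a}$, let $\beta$ lie in a Sobolev ellipsoid of order $p>0$, and measure the loss in the Sobolev norm of order $s\in(-a-1/2,p)$. Put $q=p-s$, order the lengths as $L_1\ge\dots\ge L_n$, and let $h_i=(1/2-L_i)_+$. Under the moment and coverage conditions of Section 2, the minimax risk is of order
$$n^{-\frac{2q}{2p+2a+1}}+\begin{cases}\displaystyle\max_{i\le n}\ h_i^{2q}/i,& q<2a\ \text{ and }\ 2a-q\notin\{2,4,\dots\},\\[2mm] \displaystyle\sum_{i\le n}h_i^{2\min(q,2a)}/i^2,&\text{otherwise.}\end{cases}\tag{1.2}$$

Identifiability of $c$ is far from enough for (1.2). Small eigenvalues must be estimated with a small *relative* error, although a fragment has no Fourier coefficients and few pairs of its points lie at a lag near $1/2$.

The exceptional values of $q$ have the following origin. A fragment of length at most $1/2$ sees the lag $1/2$ from one side only, and from one side the kink $|t-1/2|^{2J-1}$ looks like a polynomial. Such a kink changes the $k$-th eigenvalue by a relative amount proportional to $k^{2a-2J}$. When $q=2a-2J$, this exactly offsets the decay of the slope, and errors from all scales accumulate.

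Section 2 sets out the framework. Section 3 contains the lower bound, and Section 4 the estimator and its risk. Section 5 treats exponentially decaying eigenvalues. Proofs are given in the Appendix.

## 2 Background

### 2.1 Notations and basic assumptions

Write $e_k(t)=e^{2\pi\mathrm ikt}$, $[f]_k=\int_{\mathbb T}f\,\overline{e_k}$ and $\langle x\rangle=1+|x|$. For a function on $\mathbb R$, let $f^*(z)=\int f(u)e^{-2\pi\mathrm izu}du$. For a random variable, let $|Z|_r=(\mathbb E|Z|^r)^{1/r}$. Given weights $w$, put $\|f\|_w^2=\sum_{k\in\mathbb Z}w_k|[f]_k|^2$. The loss is $\|\cdot\|_\omega^2$ with $\omega_k=\langle k\rangle^{2s}$.

**The model.** In (1.1), $X$ is real, centered and second order stationary, with $c=\sum_k\lambda_ke_k$. The error $\varepsilon$ is centered, has variance one and is uncorrelated with $X$. Hence
$$[g]_k=\lambda_k[\beta]_k,\qquad\mathbb E|\langle X,u\rangle|^2=\sum_k\lambda_k|[u]_k|^2 .$$

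**Moment conditions.** For given numbers $\eta_r\ge2\sqrt r$, we require
$$|\varepsilon|_r\le\eta_r,\qquad|\langle X,u\rangle|_r\le\eta_r|\langle X,u\rangle|_2\qquad\text{for all }r\ge2\text{ and real }u\in L^2(\mathbb T).\tag{2.1}$$
Gaussian models satisfy (2.1). The condition is stronger than that of Comte and Johannes (2009), who bound finitely many moments of $Y$ and of the Fourier coefficients of $X$.

**Regularity conditions.** For given $\rho>0$ and $d\ge2$, we require
$$\|\beta\|_\gamma^2\le\rho,\qquad\upsilon_k/d\le\lambda_k\le d\,\upsilon_k\quad(k\in\mathbb Z).\tag{2.2}$$
We consider the three configurations of that paper.

| Case | $\gamma_k$ | $\upsilon_k$ | Range | Classical rate $R_n^*$ |
|---|---|---|---|---|
| [P-P] | $\langle k\rangle^{2p}$ | $\langle k\rangle^{-2a}$ | $a>\frac12,\ p>0,\ -a-\frac12<s<p$ | $n^{-2(p-s)/(2p+2a+1)}$ |
| [E-P] | $\exp(\lvert k\rvert^{2p})$ | $\langle k\rangle^{-2a}$ | $a>\frac12,\ p>0,\ s>-a-\frac12$ | $n^{-1}(\log n)^{(2a+2s+1)/(2p)}$ |
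| [P-E] | $\langle k\rangle^{2p}$ | $\exp(-\lvert k\rvert^{2a})$ | $a>0,\ p>\max(0,s)$ | $(\log n)^{-(p-s)/a}$ |

We put $q=p-s$, except that $q=\infty$ in case [E-P], and $\bar q=\min(q,2a)$. Let $\mathcal P$ be the class of laws of $(Y,X)$ satisfying (1.1), (2.1) and (2.2) with a fixed $\sigma$. Let $\mathcal P_G$ be the subclass of jointly Gaussian laws.

**Observations.** Let $(Y_i,X_i)$, $1\le i\le n$, be i.i.d., with $n\ge2$. We observe $Y_i$ and the restriction of $X_i$ to a deterministic closed arc $I_i$, called its window. Windows that are random and independent of the sample are covered by conditioning. The lengths are ordered as $L_1\ge\dots\ge L_n$, so the deficits $h_i=(1/2-L_i)_+$ are nondecreasing.

**Assumption 2.1.** *For some $\kappa\in(0,1/2)$, every arc of length $\kappa$ is contained in at least $\kappa n$ of the windows.*

For example, if each of $[0,\frac12]$, $[\frac13,\frac56]$ and $[\frac23,\frac76]$ is used for a third of the sample, then $\kappa=1/6$ works. In this design, points near $\frac14$ and points near $\frac7{12}$ are never observed together, so stationarity is essential.

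The minimax risk is $\mathcal R_n(\mathcal P)=\inf_{\tilde\beta}\sup_{\mathcal P}\mathbb E\|\tilde\beta-\beta\|_\omega^2$. Constants in $\lesssim$ and $\asymp$ may depend on $a,p,s,\rho,\sigma,d,\eta,\kappa$ and on the integer $A$ of Section 4. They never depend on $n$, and they depend on the windows only through $\kappa$.

### 2.2 The benchmark of complete curves

Even with complete curves, and hence for all windows,
$$\mathcal R_n(\mathcal P_G)\gtrsim R_n^*.\tag{2.3}$$
This is due to Johannes (2009), and we recall the argument. Take $\lambda=\upsilon$ and the slopes $\sum_{k\in K}\pm\alpha_k\sqrt2\cos(2\pi k\,\cdot)$. If $n\upsilon_k\alpha_k^2\le\sigma^2$ and $\sum_K\gamma_k\alpha_k^2\le\rho$, Assouad's lemma bounds the risk below by a constant times $\sum_K\omega_k\alpha_k^2$.

In cases [P-P] and [E-P], take $\alpha_k^2\asymp1/(n\upsilon_k)$ and $K=\{1,\dots,m\}$, with $m=\lceil n^{1/(2p+2a+1)}\rceil$ and $m=1\vee\lfloor(\frac12\log n)^{1/(2p)}\rfloor$ respectively. In case [P-E], take the single frequency $k=\lceil(\log n)^{1/(2a)}\rceil$ and $\alpha_k^2\asymp1/\gamma_k$.

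## 3 A lower bound: polynomially decaying eigenvalues

In cases [P-P] and [E-P], let $D_n$ denote the second term of (1.2). We call $q$ *resonant* if $2a-q\in\{2,4,\dots\}$.

**Theorem 3.1.** *In cases [P-P] and [E-P], for all windows,*
$$\mathcal R_n(\mathcal P)\gtrsim R_n^*+D_n .$$
*If $L_1\le1/2$, the same bound holds for $\mathcal R_n(\mathcal P_G)$.*

**Remark 3.1.** The bound holds although $\sigma$ is known, and it does not need Assumption 2.1. When some windows are longer than $1/2$, the least favorable laws in the proof are mixtures of Gaussian laws. We do not claim the bound for $\mathcal P_G$ in that situation. □

## 4 A data-driven estimator

### 4.1 Definition of the estimator

The construction uses the windows, $\kappa$, and an integer $A\ge a$. It draws on three known devices: one-sided decompositions with vanishing moments, as in the extension theory of function spaces (Rychkov, 1999); multilevel sampling (Giles, 2008); and blockwise selection (see, for example, Cavalier and Tsybakov, 2002).

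Let $\mathcal H=\{2^{-4},2^{-5},\dots\}$. Fix the following $C^\infty$ functions:

- an even $\vartheta$, equal to one on $[-1,1]$ and supported in $[-2,2]$;
- $\phi$, supported in $[-\frac14,\frac14]$, with integral one;
- $b_0,\dots,b_{2A-1}$, supported in $[1,2]$, with $\int u^lb_j(u)du=1\{j=l\}$ for $0\le j,l<2A$.

**One statistic for each scale.** Let $J\in\{0,\dots,A-1\}$. For $\xi\ge0$ and $u\ge0$, put
$$\theta_\xi(u)=\vartheta(u)\cos(2\pi\xi u)+\sum_{j<2A}\nu_j(\xi)b_j(u),$$
where the $\nu_j(\xi)$ are determined by the conditions, for $0\le j<2A$,
$$\int_0^\infty u^j\theta_\xi(u)\,du=\begin{cases}\operatorname{Re}\{j!\,(2\pi\mathrm i\xi)^{-j-1}\},&j<2J\text{ and }\xi>0,\\0,&\text{otherwise.}\end{cases}\tag{4.1}$$
The right side vanishes for even $j$ and is homogeneous of degree $-j-1$ in $\xi$. Therefore $P_\xi(u)=\theta_{2\xi}(u/2)-\theta_\xi(u)$, which is supported in $[1,4]$, has vanishing moments of all orders below $2A$. So $P_\xi=F_\xi^{(2A)}$ for a smooth $F_\xi$ supported in $[1,4]$.

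For $k\ge0$ and $H\in\mathcal H$ with $H<1/16$, define
$$Q^J_{k,H}(X)=2(-1)^kH\iint\partial_u^A\partial_v^A\Big[\phi\big(\tfrac{u-v}2\big)F_{kH}(u+v)\Big]X(Hu-\tfrac14)\,X(\tfrac14-Hv)\,du\,dv .$$
For $H=1/16$, define
$$Q^J_{k,H}(X)=16\iint\phi(8(x+y))\,W_k(y-x)\,X(x)X(y)\,dx\,dy,$$
where $W_k(t)=\cos(2\pi kt)-(-1)^k\theta_{k/16}(8-16|t|)$ for $|t|\le\frac12$, and $W_k=0$ elsewhere. The function $W_k$ is smooth and vanishes for $|t|\ge7/16$.

In both cases, $Q^J_{k,H}$ involves $X(t)$ only for $|t|\le(1-H)/4$. If $h_i\le H/2$, we can thus compute $Q^J_{k,H}(X_i)$, with the origin moved to the midpoint of $I_i$.

**Estimation of the eigenvalues.** Call $H\in\mathcal H$ *usable* if $H\ge\max(2h_1,1/n)$. If no scale is usable, or if $\kappa n<2$, we set $\hat\beta=0$. Otherwise, let $H_*$ be the smallest usable scale.

Form the groups $G_l=\{2^l,\dots,2^{l+1}-1\}$ for $0\le l\le\bar l$, where $\bar l$ is maximal with $2^{\bar l+1}-1\le\kappa n/2$. For usable $H$, let $l(H)$ be the largest $l\le\bar l$ such that $h_i\le H/2$ for all $i\in G_l$. Put
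$$\hat\lambda_k^J=\sum_{H\text{ usable}}2^{-l(H)}\sum_{i\in G_{l(H)}}Q^J_{|k|,H}(X_i).$$
Let $\Phi_{J,a}(x)=x^{2a-2J}$ for $x\le1$, and $\Phi_{J,a}(x)=x^{(2a-2J-2)_+}$ for $x\ge1$. The relative squared error of $\hat\lambda^J_k$ will be controlled by
$$V_k(J,a)=\Phi_{J,a}(\langle k\rangle H_*)^2+\sum_{l=0}^{\bar l}2^{-l}\Big(\sum_{H:\,l(H)=l}\Phi_{J,a}(\langle k\rangle H)\Big)^2 .$$

**Estimation of $g$.** Let $\mathcal I$ be the set of indices that belong to no group. Fix a finite smooth partition of unity $(\varpi_j)$ on $\mathbb T$, with each $\varpi_j$ supported in an arc of length $\kappa$. Let $\mathcal I_j$ consist of those $i\in\mathcal I$ whose window contains that arc. By Assumption 2.1, $|\mathcal I_j|\ge\kappa n/2$.

The tapers $\chi_i=\sum_{j:\,i\in\mathcal I_j}n\varpi_j/|\mathcal I_j|$ are supported in $I_i$ and sum to $n$. Their derivatives of each order are bounded uniformly in $i$ and $n$. An unbiased estimator of $g$ is
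$$\hat g=\frac1n\sum_{i\in\mathcal I}Y_i\chi_iX_i.\tag{4.2}$$
For $m=1,2,4,\dots$, let $B_m=\{k:m\le\langle k\rangle<2m\}$ and $\|f\|_{(m)}^2=\sum_{k\in B_m}|[f]_k|^2$, and put
$$\hat\tau_m=\frac1{n^2}\sum_{i\in\mathcal I}(1+Y_i^2)\,\|\chi_iX_i\|_{(m)}^2 .$$
We obtain $\bar g$ from $\hat g$ by keeping the blocks with $m\le n$ and $\|\hat g\|_{(m)}^2>32\hat\tau_m$, and setting all other Fourier coefficients to zero.

**Estimation of the slope.** Put $\hat T=n^{-1}\sum_{i\in\mathcal I}|[\chi_iX_i]_n|^2$, and let $\hat a$ be the point of $[\frac12,A]$ nearest to $-\log\hat T/(2\log n)$. Let $\hat J_k$ be the smallest minimizer of $J\mapsto V_k(J,\hat a)$. Finally, define
$$\check\lambda_k=\max\Big\{\hat\lambda_k^{\hat J_k},\ \big(1\wedge V_k(\hat J_k,\hat a)\big)^{1/2}\langle k\rangle^{-2\hat a}\Big\},\qquad\hat\beta=\sum_k\frac{[\bar g]_k}{\check\lambda_k}\,e_k .\tag{4.3}$$

### 4.2 An upper bound

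**Theorem 4.1.** *Let Assumption 2.1 hold. In cases [P-P] and [E-P] with $a\le A$, the estimator (4.3) satisfies*
$$\sup_{\mathcal P}\mathbb E\|\hat\beta-\beta\|_\omega^2\lesssim R_n^*+D_n .$$
*Consequently $\mathcal R_n(\mathcal P)\asymp R_n^*+D_n$. If $L_1\le1/2$, then $\mathcal R_n(\mathcal P_G)$ has the same order.*

**Remark 4.1.** The estimator uses none of $p,a,\rho,\sigma,d,\eta$. It does not depend on $s$ either, so its derivatives are optimal estimators of the derivatives of $\beta$. Over $\mathcal P$, the order of the risk does not depend on where the long windows lie, and it depends on the lengths only through $\min(L_i,1/2)$. □

### 4.3 Examples of rates

We suppose throughout that Assumption 2.1 holds.

**A common length.** If $L_i=1/2-h$ for all $i$, with $h\ge0$, the minimax risk is of order $R_n^*+h^{2\bar q}$, also in the Gaussian model. In case [P-P] with $q\le2a$, the classical rate is therefore attainable if and only if $h\lesssim n^{-1/(2p+2a+1)}$. Smoothness beyond $q=2a$ does not reduce the second term, even for analytic slopes.

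**A few long curves.** Let $N$ windows have length at least $1/2$, and let the others have length at most $1/4$. The minimax risk is of order $R_n^*+1/(N+1)$. So the classical rate requires exactly $N\gtrsim1/R_n^*$, which a vanishing fraction of the sample can meet.

**Resonance.** In case [P-P] with $q<2a$, let $h_i=\frac14\min(1,i/N)^{1/(2q)}$ with $2\le N\le1/R_n^*$. The minimax risk is of order $1/N$ if $q$ is not resonant, and of order $(\log N)/N$ if it is. The $L^2$-risk with $a=p=2$ is a resonant case.

## 5 Exponentially decaying eigenvalues

In the severely ill-posed case the curves are very smooth, and the missing lags can be extrapolated to some extent.

**Theorem 5.1.** *In case [P-E], let Assumption 2.1 hold and let all windows have the same length $L$. Put $h=(1/2-L)_+$. Then*
$$\mathcal R_n(\mathcal P)\asymp\mathcal R_n(\mathcal P_G)\asymp\begin{cases}(\log n)^{-q/a}+h^{2q/(1-2a)},&a<1/2,\\(\log n)^{-q/a},&a\ge1/2.\end{cases}$$

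**Remark 5.1.** The second line comes from analytic continuation, as in Descary and Panaretos (2019). The first line quantifies its failure below the analytic class. The estimator used for this theorem depends on $a$ and $d$. □

**Conclusion.** Under the conditions of Section 2, the rates of Comte and Johannes (2009) remain attainable in all three configurations when half of each curve is discarded. Unless the eigenvalues force the curves to be analytic, no larger fixed fraction of every curve can be discarded. Two cases remain open: unequal lengths in case [P-E], and the Gaussian subclass when windows longer and shorter than $1/2$ are mixed.

## A Appendix

### A.1 Proof of Theorem 3.1

By (2.3), only $D_n$ has to be considered. For $H\in\mathcal H$, put $N(H)=1+\#\{i:h_i<H\}$. If $h_i>0$, the scale $H\in\mathcal H$ with $h_i/16<H\le h_i/8$ satisfies $N(H)\le i$. Since $\sum_{i\ge N}i^{-2}\le2/N$, this gives
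$$\max_i\frac{h_i^{2\bar q}}i\lesssim\max_{H\in\mathcal H_0}u_H,\qquad\sum_i\frac{h_i^{2\bar q}}{i^2}\lesssim S:=\sum_{H\in\mathcal H_0}u_H,\qquad u_H:=\frac{H^{2\bar q}}{N(H)},\tag{A.1}$$
where $\mathcal H_0$ is the finite set of scales so obtained. We may assume that it is nonempty.

Call $\Psi$ a *profile* if it is even, supported in $[-1,1]$, and $C^\infty$ on $[0,\infty)$. A profile may have a kink at zero. Given a profile and a vector $x=(x_H)_{H\in\mathcal H_0}$ with Euclidean norm $\|x\|$, put
$$w_j=\sum_Hx_HH^{2a}\Psi^*(Hj).$$
Suppose that, for some $k\ge1$ and a constant $C_0$,
$$\sum_HN(H)x_H^2\le1,\qquad|w_j|\le C_0\|x\|\upsilon_j\ \ (j\in\mathbb Z),\qquad0<w_k/w_{k+1}\le C_0.\tag{A.2}$$
Lemma A.2 below then gives
$$\mathcal R_n\gtrsim\frac{\omega_k}{\gamma_{k+1}}\Big(\frac{w_k}{\upsilon_k}\Big)^2,\tag{A.3}$$
where $\mathcal R_n$ stands for $\mathcal R_n(\mathcal P)$, or for $\mathcal R_n(\mathcal P_G)$ if $L_1\le1/2$.

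We apply this three times. In (a) and (b), $\Psi$ is a smooth even probability density supported in $[-1,1]$. Then $\frac12\le\Psi^*(z)\le1$ for $|z|\le\frac16$. Moreover $\sum_{H\in\mathcal H}(H\langle j\rangle)^{2a}|\Psi^*(Hj)|\lesssim1$, which gives the second condition in (A.2).

*(a) One scale, $q<2a$.* Fix $H\in\mathcal H_0$. Let $x_H=N(H)^{-1/2}$ be the only nonzero coordinate, and take $k=1/(16H)$. Since $H(k+1)\le1/8$, (A.2) holds and $w_k/\upsilon_k\gtrsim N(H)^{-1/2}$. Hence $\mathcal R_n\gtrsim u_H$. By (A.1), this settles the nonresonant case $q<2a$.

*(b) All scales, $q\ge2a$.* Take $k=1$ and $x_H=H^{2a}/(N(H)\sqrt S)$. Then (A.2) holds and $w_1\ge\sqrt S/2$. Hence $\mathcal R_n\gtrsim S$.

*(c) Resonance, $q=2a-2J$ with $J\ge1$.* Let $\epsilon_0\le1/3$ be a small constant. By (a), we may assume that $\max_Hu_H\le\epsilon_0S$. There is then $H_0\in\mathcal H_0$ such that both $S_-=\sum_{H\le H_0}u_H$ and $S_+=S-S_-$ are at least $S/3$. Put
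$$x_H=\frac{\sqrt S\,H^q}{3N(H)S_-}\quad(H\le H_0),\qquad x_H=-\frac{\sqrt S\,H^q}{3N(H)S_+}\quad(H>H_0).$$
Then $\sum N(H)x_H^2\le1$, and
$$\sum_Hx_HH^q=0,\qquad\sum_{H\le H_0}x_HH^q=\frac{\sqrt S}3,\qquad|x_H|H^q\le\epsilon_0\sqrt S.\tag{A.4}$$

Take $\Psi(u)=|u|^{2J-1}\vartheta(2u)$. Its distributional derivative of order $2J$ is a nonzero multiple of the Dirac mass plus an even test function. Therefore $\Psi^*(z)=C_Jz^{-2J}(\psi^*(z)-1)$, where $C_J\ne0$ and $\psi$ is an even test function with $\psi^*(0)=1$. By the first identity in (A.4),
$$w_j=C_J\,j^{-2J}\sum_Hx_HH^q\psi^*(Hj),\qquad j\ne0 .$$
Since $\sum_{H\in\mathcal H}|Hj|^q|\psi^*(Hj)|\lesssim1$ and $|w_0|\lesssim\|x\|$, the second condition in (A.2) holds.

Let $k=1/H_0$. For $j\in\{k,k+1\}$ we have $\sum_{H\in\mathcal H}|\psi^*(Hj)-1\{H\le H_0\}|\lesssim1$. So (A.4) gives
$$w_j=C_J\,j^{-2J}\sqrt S\,\big(\tfrac13+O(\epsilon_0)\big).$$
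For small $\epsilon_0$, the third condition in (A.2) follows, and $|w_k|/\upsilon_k\gtrsim k^q\sqrt S$. Now (A.3) yields $\mathcal R_n\gtrsim S$, which completes the proof. □

#### Technical assertions

**Lemma A.1.** *In any of the three cases, let $\lambda'_j=\upsilon_j+(-1)^jw_j$, where $w$ is real and even and $|w_j|\le\upsilon_j/2$. Let $k,k'\ge1$ have opposite parity and satisfy $0<w_k/w_{k'}\le C_0$. Then there are real trigonometric polynomials $\beta^0,\beta^1,g$ with $\|\beta^0\|_\gamma^2,\|\beta^1\|_\gamma^2\le\rho$ such that*
$$[g]_j=\upsilon_j[\beta^0]_j=\lambda_j'[\beta^1]_j\quad(j\in\mathbb Z),\qquad\langle g,\beta^0\rangle=\langle g,\beta^1\rangle\le\sigma^2/8,$$
$$\|\beta^0-\beta^1\|_\omega^2\gtrsim\frac{\omega_k}{\gamma_k\vee\gamma_{k'}}\Big(\frac{w_k}{\upsilon_k}\Big)^2 .$$

*Proof.* Let $\beta^0=\sqrt2\{\alpha\cos(2\pi k\,\cdot)+\alpha'\cos(2\pi k'\cdot)\}$, which determines $g$ and $\beta^1$. Then
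$$\langle g,\beta^0-\beta^1\rangle=(-1)^k\big\{\alpha^2w_k\upsilon_k/\lambda_k'-\alpha'^2w_{k'}\upsilon_{k'}/\lambda_{k'}'\big\}.$$
This vanishes for some $\alpha'$ with $\alpha'^2\le3C_0\alpha^2$. Take for $\alpha^2$ a small multiple of $1/(\gamma_k\vee\gamma_{k'})$. Since $\gamma_j\ge1\ge\upsilon_j$, the size constraints hold. At frequency $k$, the amplitudes of $\beta^0$ and $\beta^1$ differ by $\sqrt2\,\alpha|w_k|/\lambda'_k$. □

**Lemma A.2.** *In cases [P-P] and [E-P], (A.2) implies (A.3), with a constant that also depends on $C_0$ and $\Psi$.*

*Proof.* **The two laws.** Define $\Psi_H(t)=H^{2a-1}\Psi((t-\frac12)/H)$ for $0\le t\le1$, extended periodically. Then $[\Psi_H]_j=(-1)^jH^{2a}\Psi^*(Hj)$. Put $\epsilon=\|x\|\le1$. For a small constant $\delta>0$ and $|z|\le3/\epsilon$, let
$$c^z=\sum_j\upsilon_je_j+z\delta\sum_Hx_H\Psi_H .$$
By (A.2), the Fourier coefficients of $c^z$ lie in $[\upsilon_j/2,3\upsilon_j/2]$ if $\delta\le1/(6C_0)$.

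Apply Lemma A.1 to $\delta w$, with $k'=k+1$, and write $v=\langle g,\beta^0\rangle$. Let $\mathsf G_z$ be the centered Gaussian law of $(Y,X)$ in which $X$ has covariance function $c^z$, $\mathbb E[YX]=g$ and $\mathbb EY^2=\sigma^2+v$. This law exists, because the squared multiple correlation of $Y$ with $X$ is at most $2v/\sigma^2\le1/4$.

If $L_1\le1/2$, let $Z=0$. Otherwise, let $Z$ have density $\cos^2(\pi z/2)$ on $[-1,1]$. For $\iota\in\{0,1\}$, define the mixture $\mathsf P_\iota=\mathbb E\,\mathsf G_{\iota+2Z/\epsilon}$.

Under $\mathsf P_\iota$, the covariance function of $X$ is $c^\iota$, and $Y-\langle\beta^\iota,X\rangle$ is uncorrelated with $X$ and has variance $\sigma^2$. Given $Z$, this residual is centered Gaussian with variance at most $\sigma^2+2v$. Likewise, $\langle X,u\rangle$ is conditionally centered Gaussian, with at most three times its unconditional variance. Hence $\mathsf P_\iota\in\mathcal P$, with slope $\beta^\iota$, and $\mathsf P_\iota\in\mathcal P_G$ if $L_1\le1/2$.

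Let $d_i^2=\int(\sqrt{d\mathsf P_{0,i}}-\sqrt{d\mathsf P_{1,i}})^2$, where $\mathsf P_{\iota,i}$ is the law of the $i$-th observation. We claim that
$$d_i^2\le\sum_{H>h_i}x_H^2.\tag{A.5}$$
Then $\sum_id_i^2\le1$ by (A.2). Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives $\mathcal R_n\ge\|\beta^0-\beta^1\|_\omega^2/32$, which proves (A.3).

**Proof of (A.5) for $L_i>1/2$.** Here $h_i=0$. The two mixtures differ by a shift of $Z$ by $\epsilon/2$. The square root of the density of $Z$ has a derivative with squared $L^2$-norm $\pi^2/4$. So $d_i^2\le\pi^2\epsilon^2/16\le\epsilon^2$.

**Proof of (A.5) for $L_i\le1/2$.** After a rotation, $I_i=[0,\frac12-h_i]$. By convexity, it suffices to compare the laws of the observation under $\mathsf G_z$ and $\mathsf G_{z+1}$, for $|z|\le2/\epsilon$.

Let $\tilde\Psi$ be a smooth extension to $\mathbb R$ of the restriction of $\Psi$ to $[0,\infty)$. Put $\mu(u,u')=\vartheta(u)\vartheta(u')\tilde\Psi(u+u')$. Define on $\mathbb T^2$ the smooth kernel
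$$M_H(t,t')=H^{2a-1}\mu\big(t/H,(\tfrac12-t')/H\big),$$
which is supported near $(0,\frac12)$. On $[0,\frac12]^2$ we have $\Psi_H(t-t')=M_H(t,t')+M_H(t',t)$, and on $I_i^2$ this vanishes when $H\le h_i$. Hence $(c^{z+1}-c^z)(t-t')$ coincides on $I_i^2$ with
$$M(t,t')=\delta\sum_{H>h_i}x_H\{M_H(t,t')+M_H(t',t)\}.$$

Since $\mu$ is a test function, the $(j,j')$ Fourier coefficient of $M_H$, divided by $\sqrt{\upsilon_j\upsilon_{j'}}$, is $O(H\langle Hj\rangle^{-2}\langle Hj'\rangle^{-2})$. For $H'\le H$, the inner product in $\ell^2(\mathbb Z^2)$ of two such majorants is $O(H'/H)$. Let $\Gamma$ be the covariance operator of $X$ under $\mathsf G_z$. Summing over pairs of scales gives
$$\|\Gamma^{-1/2}M\Gamma^{-1/2}\|_{HS}^2\lesssim\delta^2\sum_{H>h_i}x_H^2 .$$

Now replace $\Gamma$ by $\Gamma+M$ in $\mathsf G_z$, keeping $g$ and $\mathbb EY^2$ fixed. Under $\mathsf G_z$, the joint correlation operator of $Y$ and the real Fourier coefficients of $X$ is at least half the identity. So the relative perturbation $B$ of the joint covariance satisfies $\|B\|_{HS}\le2\|\Gamma^{-1/2}M\Gamma^{-1/2}\|_{HS}$, which is at most $1/2$ for small $\delta$.

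The new Gaussian law therefore exists. Its Kullback–Leibler divergence from $\mathsf G_z$ is
$$\tfrac12\operatorname{tr}\{B-\log(I+B)\}\le\|B\|_{HS}^2 .$$
It induces the same law of the $i$-th observation as $\mathsf G_{z+1}$. The squared Hellinger distance is at most this divergence, so (A.5) follows for small $\delta$. □

### A.2 Proof of Theorem 4.1

If no scale is usable or $\kappa n<2$, then $R_n^*+D_n\gtrsim1$ and there is nothing to prove. Otherwise put $V_k=\min_JV_k(J,a)$. The proof uses Lemmas A.3–A.5 below.

**A favorable event.** We have $\langle j\rangle^{-a}\le\langle j-l\rangle^a\langle l\rangle^{-a}$, and the Fourier coefficients of the tapers decay rapidly. Young's inequality thus gives
$$\mathbb E|\langle\chi_iX,u\rangle|^2=\sum_j\lambda_j|[\chi_iu]_j|^2\lesssim\|u\|_\upsilon^2.\tag{A.6}$$
In the other direction, since $\sum_i[\chi_i]_0=n$,
$$\frac1n\sum_{i\in\mathcal I}\mathbb E|[\chi_iX]_k|^2\ge\frac{\lambda_k}n\sum_{i\in\mathcal I}[\chi_i]_0^2\ge\lambda_k .$$
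By (2.1) and (2.2), all moments of $Y$ and $\|X\|$ are bounded. It follows that $\tau_m:=\mathbb E\hat\tau_m\asymp m^{1-2a}/n$ and $\mathbb E\hat T\asymp n^{-2a}$. Moreover, $\hat\tau_m/\tau_m$ and $\hat T/\mathbb E\hat T$ are sums of at most $n$ independent terms whose $L^r$-norms are $O(1/n)$, for each $r$.

Let $\Omega$ be the event that $\hat T/\mathbb E\hat T$ and all $\hat\tau_m/\tau_m$ with $m\le n$ lie in $[\frac12,2]$. The Marcinkiewicz–Zygmund inequality gives $\mathbb P(\Omega^c)=O(n^{-r})$ for every $r$. For $\langle k\rangle<2n$ we always have $\check\lambda_k\gtrsim n^{-4A}$, and $\mathbb E\|\hat g\|^4\lesssim1$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $O(1/n)$ to the risk.

**The denominators.** On $\Omega$ we have $|\hat a-a|\lesssim1/\log n$. For $\langle k\rangle<2n$ and usable $H$, the number $\langle k\rangle H$ lies in $[1/n,n]$. Hence $V_k(J,\hat a)\asymp V_k(J,a)$ and $\langle k\rangle^{-2\hat a}\asymp\lambda_k$ on $\Omega$.

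Put $v_k=1\wedge V_k$. There is thus a constant $C_1\ge1$ such that, on $\Omega$:

- $\hat J_k$ belongs to the deterministic set $\mathcal J_k=\{J:V_k(J,a)\le C_1V_k\}$;
- the second entry of the maximum in (4.3) lies between $\lambda_k\sqrt{v_k}/C_1$ and $C_1\lambda_k\sqrt{v_k}$.

If $C_1\sqrt{v_k}>1/2$, set $U_k=2C_1^2$. Otherwise $v_k=V_k$, and we set
$$U_k=2\Delta_k+4C_1\Delta_k^2/\sqrt{v_k},\qquad\Delta_k=\max_{J\in\mathcal J_k}|\hat\lambda_k^J/\lambda_k-1| .$$
In both cases $|\lambda_k/\check\lambda_k-1|\le U_k$ on $\Omega$. Indeed, the left side is always at most $C_1/\sqrt{v_k}$. In the second case, if $\Delta_k\le1/2$, the maximum in (4.3) is attained by its first entry, and the left side is at most $2\Delta_k$. By Lemma A.4, $\mathbb EU_k^2\lesssim v_k$. For $\langle k\rangle\ge2n$, put $U_k=0$.

On $\Omega$ we now have
$$|[\hat\beta-\beta]_k|\le(1+U_k)\,\frac{|[\bar g-g]_k|}{\lambda_k}+U_k\,|[\beta]_k| .$$
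The variables $U_k$ depend only on the groups, so they are independent of $\bar g$ and $\Omega$. Consequently
$$\mathbb E\big[1_\Omega\|\hat\beta-\beta\|_\omega^2\big]\lesssim\sum_mm^{2s+4a}\,\mathbb E\big[1_\Omega\|\bar g-g\|_{(m)}^2\big]+\sup_k\frac{\omega_k}{\gamma_k}V_k.\tag{A.7}$$
Since $\omega_k/\gamma_k\lesssim\langle k\rangle^{-2\bar q}$, Lemma A.4 bounds the last term by a constant times $R_n^*+D_n$.

**The numerators.** For $m\le n$, put $\Xi_m=\|\hat g-g\|_{(m)}$. This is the norm of a sum of independent centered vectors whose norms have $L^r$-norm $O(\sqrt{\tau_m/n})$. We have $\mathbb E\Xi_m^2\le\tau_m$ and $\mathbb E\Xi_m^4\lesssim\tau_m^2$. By (A.6), the variance of the sum in any unit direction is $O(\tau_m/m)$.

Lemma A.5 with $t=\sqrt{\tau_m}/2$ gives, for every $r>2$,
$$\mathbb P(\Xi_m>2\sqrt{\tau_m})\le e^{-m/C}+C_rn^{1-r/2}.$$
As $m\le n$, the right side decays faster than any power of $m$.

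On $\Omega$, a retained block has $\|\hat g\|_{(m)}>4\sqrt{\tau_m}$, and a discarded block has $\|\hat g\|_{(m)}\le8\sqrt{\tau_m}$. The triangle inequality then gives
$$\|\bar g-g\|_{(m)}^2\le\min\{\|g\|_{(m)}^2,100\tau_m\}+25\,\Xi_m^2\,1\{\Xi_m>2\sqrt{\tau_m}\}.$$
By the Cauchy–Schwarz inequality, the last term contributes $O(1/n)$ to (A.7). For $m>n$, the block is discarded and $\|\beta\|_{(m)}^2\le\rho\,m^{2a+1}/n$. So, for every dyadic $m_0$, the sum in (A.7) is at most a constant times
$$\frac1n+\sum_m\min\Big\{m^{2s}\|\beta\|_{(m)}^2,\frac{m^{2a+2s+1}}n\Big\}\lesssim\frac{m_0^{2a+2s+1}}n+\sup_{\langle k\rangle\ge m_0}\frac{\omega_k}{\gamma_k}.$$
Take the smallest dyadic $m_0$ exceeding $n^{1/(2p+2a+1)}$ in case [P-P], or $1+(2\log n)^{1/(2p)}$ in case [E-P]. The right side is then $O(R_n^*)$. The remaining assertions follow from Theorem 3.1. □

#### Technical assertions

**Lemma A.3.** *In cases [P-P] and [E-P] with $a\le A$, for $0\le J<A$, $k\ge0$ and $H\in\mathcal H$,*
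$$|Q_{k,H}^J(X)|_4+\Big|\lambda_k-\sum_{H'\in\mathcal H,\ H'\ge H}\mathbb EQ^J_{k,H'}(X)\Big|\lesssim\upsilon_k\,\Phi_{J,a}(\langle k\rangle H).$$

*Proof.* Put $\xi=kH$. Let $\Pi=\xi^{-2J}\langle\xi\rangle^{-2}$ if $k\ge1$, and $\Pi=1$ if $k=0$. The definition of $\Phi_{J,a}$ shows that
$$H^{2a}\big(\langle\xi\rangle^{-2a}+\Pi\big)\lesssim\upsilon_k\,\Phi_{J,a}(\langle k\rangle H).\tag{A.8}$$
We bound both terms of the lemma by the left side of (A.8). We use repeatedly that, for real $\alpha$, $\ell>|\alpha|+1$ and $0<H\le1$,
$$H\sum_j\langle Hj\rangle^\alpha\langle Hj-z\rangle^{-\ell}+\int\langle y\rangle^\alpha\langle y-z\rangle^{-\ell}dy\lesssim\langle z\rangle^\alpha.\tag{A.9}$$

**Fourier transforms.** For $\xi\ge1$ and every $\ell$, integration by parts gives
$$\int_0^\infty u^j\vartheta(u)e^{-2\pi\mathrm i\xi u}du=j!\,(2\pi\mathrm i\xi)^{-j-1}+O(\xi^{-\ell}).$$
The real part of the main term vanishes for even $j$, and it agrees with (4.1) for $j<2J$. Hence $\nu_j(\xi)=O(\xi^{-2J-2})$ for $\xi\ge1$. For $0<\xi\le1$, (4.1) gives $\nu_j(\xi)=O(\xi^{-2J})$. In all cases, $|\nu_j(\xi)|+|\nu_j(2\xi)|\lesssim\Pi$.

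Let $f$ be either $P_\xi$, extended by zero, or the even extension of $\theta_\xi$. Then $f$ is a fixed test function times $\cos(2\pi\xi\,\cdot)$, plus a combination of fixed test functions with coefficients $O(\Pi)$. So $f^*$ and its first $2A$ derivatives are bounded by a constant times
$$\mathsf e(z)=\langle z-\xi\rangle^{-\ell}+\langle z+\xi\rangle^{-\ell}+\Pi\langle z\rangle^{-\ell},\qquad\ell=2A+2 .$$
All moments of $f$ of order below $2A$ vanish. For the even extension of $\theta_\xi$, this follows from (4.1) for even orders and from symmetry for odd orders. Taylor's formula on $[-1,1]$ yields
$$|f^*(z)|\lesssim(|z|/\langle z\rangle)^{2A}\,\mathsf e(z),\qquad\text{and hence}\qquad|F_\xi^*(z)|\lesssim\langle z\rangle^{-2A}\mathsf e(z).\tag{A.10}$$

**The bias.** Put $\Lambda_H=2(-1)^k\int_0^{1/2}c(\frac12-t)\,\theta_{kH}(t/H)\,dt$. For $H<1/16$, integrate by parts and change variables to $u+v$ and $(u-v)/2$. This gives
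$$\mathbb EQ^J_{k,H}(X)=2(-1)^kH\int P_\xi(y)\,c(\tfrac12-Hy)\,dy=\Lambda_{2H}-\Lambda_H .$$
The calculation is done for each Fourier mode of $c$, and the results are summed using $\sum_j\lambda_j<\infty$. Similarly, $\mathbb EQ^J_{k,1/16}(X)=\int W_kc=\lambda_k-\Lambda_{1/16}$.

The second term of the lemma therefore equals $|\Lambda_H|$. With $\theta_\xi$ extended evenly, (A.10) and $a\le A$ give
$$|\Lambda_H|\le H\sum_j\lambda_j|\theta_\xi^*(Hj)|\lesssim H^{2a+1}\sum_j\langle Hj\rangle^{-2a}\mathsf e(Hj).$$
By (A.9), this is $O(H^{2a}(\langle\xi\rangle^{-2a}+\Pi))$.

**The fourth moment.** Let $H<1/16$, and let $\zeta$ be an even test function equal to one on $[-3,3]$. Define
$$U_\pm(z)=\int\partial_u^A\big[\zeta(u)e^{2\pi\mathrm izu}\big]\,X\big(\pm(Hu-\tfrac14)\big)\,du .$$
By (2.1), (A.9) and $a\le A$,
$$|U_\pm(z)|_8^2\lesssim\sum_j\lambda_j|Hj|^{2A}|\zeta^*(z-Hj)|^2\lesssim H^{2a-1}\langle z\rangle^{2A-2a}.$$
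The function $\phi(\frac{u-v}2)F_\xi(u+v)$ is unchanged when multiplied by $\zeta(u)\zeta(v)$. Fourier inversion of $\phi$ and $F_\xi$ thus gives
$$Q^J_{k,H}(X)=2(-1)^kH\iint\phi^*(y)F_\xi^*(z)\,U_+(z+\tfrac y2)\,U_-(z-\tfrac y2)\,dy\,dz .$$
Apply Minkowski's and Hölder's inequalities, the rapid decay of $\phi^*$, (A.10) and (A.9). We obtain
$$|Q^J_{k,H}(X)|_4\lesssim H^{2a}\int|F_\xi^*(z)|\langle z\rangle^{2A-2a}dz\lesssim H^{2a}\big(\langle\xi\rangle^{-2a}+\Pi\big).$$

For $H=1/16$, use instead $U(z)=\int\zeta(t)e^{2\pi\mathrm izt}X(t)\,dt$, which satisfies $|U(z)|_8\lesssim\langle z\rangle^{-a}$ by (A.9). The same argument gives $|Q^J_{k,H}(X)|_4\lesssim\int|W_k^*(z)|\langle z\rangle^{-2a}dz$. The function $W_k$ is a fixed test function times $\cos(2\pi k\,\cdot)$, plus fixed test functions with coefficients $O(\Pi)$. So this integral is $O(\langle k\rangle^{-2a}+\Pi)$. □

**Lemma A.4.** *Under the conditions of Theorem 4.1, suppose that $\kappa n\ge2$ and that some scale is usable. Then, for all $k$ and $J$,*
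$$\mathbb E|\hat\lambda_k^J/\lambda_k-1|^4\lesssim V_k(J,a)^2\qquad\text{and}\qquad V_k\lesssim\langle k\rangle^{2\bar q}(R_n^*+D_n).$$

*Proof.* Independent centered variables satisfy $\mathbb E(\sum Z_i)^4\le3(\sum|Z_i|_4^2)^2$. Write $\hat\lambda_k^J$ as a sum over the curves. By Lemma A.3, a curve in $G_l$ contributes a term whose $L^4$-norm is at most a constant times
$$2^{-l}\upsilon_k\sum_{H:\,l(H)=l}\Phi_{J,a}(\langle k\rangle H).$$
The bias is $O(\upsilon_k\Phi_{J,a}(\langle k\rangle H_*))$ by the same lemma. This proves the first bound.

For the second, note that $n^{-1}+n^{-2\bar q}\lesssim R_n^*$. Since $H_*\le2\max(2h_1,1/n)$, we get $H_*^{2\bar q}\lesssim D_n+R_n^*$.

Put $i_l=2^{l+2}-1$. If $l(H)=l<\bar l$, then $G_{l+1}$ contains a deficit larger than $H/2$, so $H<2h_{i_l}$. Also $2^{-\bar l}\lesssim1/n$. Thus, whenever $l(H)=l$,
$$2^{-l}H^{2\bar q}\lesssim h_{i_l}^{2\bar q}/i_l\quad(l<\bar l),\qquad2^{-l}H^{2\bar q}\lesssim1/n\quad(l=\bar l).\tag{A.11}$$

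Choose $J=0$ if $q\ge2a$. Otherwise choose the integer $J$ with $2a-2J-2\le q<2a-2J$, which satisfies $0\le J<A$. In both cases $\Phi_{J,a}(x)\le x^{\bar q}$ for all $x>0$. The inner sums in $V_k(J,a)$ are then bounded by geometric sums, and (A.11) gives
$$\langle k\rangle^{-2\bar q}V_k\lesssim H_*^{2\bar q}+\frac1n+\sum_{l<\bar l}\frac{h_{i_l}^{2\bar q}}{i_l}\lesssim H_*^{2\bar q}+\frac1n+\sum_{i\le n}\frac{h_i^{2\bar q}}{i^2}.$$
The last step uses the monotonicity of $h_i$ on the disjoint ranges $[i_l,2i_l]\subset[1,n]$. This proves the claim when $q\ge2a$ or $q$ is resonant.

In the remaining case, $(2a-2J-2)_+<q<2a-2J$. Hence $\Phi_{J,a}(x)\le x^q\min(x,1/x)^\epsilon$ for some $\epsilon>0$. The last factor is summable along dyadic sequences, so
$$\sqrt{V_k}\le\Phi_{J,a}(\langle k\rangle H_*)+\sum_{H\text{ usable}}2^{-l(H)/2}\Phi_{J,a}(\langle k\rangle H)\lesssim\langle k\rangle^q\Big(H_*^q+\max_H2^{-l(H)/2}H^q\Big).$$
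Now (A.11) completes the proof. □

The last tool is a special case of the Fuk–Nagaev inequality of Einmahl and Li (2008).

**Lemma A.5.** *Let $Z_1,\dots,Z_n$ be independent centered vectors in a separable real Hilbert space, with finite moments of order $r>2$. Let $\Sigma$ be their sum and $\varsigma^2=\sup_{\|u\|\le1}\mathbb E\langle\Sigma,u\rangle^2$. There is a constant $C_r$, depending only on $r$, such that for all $t>0$*
$$\mathbb P\big(\|\Sigma\|\ge\tfrac32\mathbb E\|\Sigma\|+t\big)\le\exp\Big(-\frac{t^2}{3\varsigma^2}\Big)+C_r\,t^{-r}\sum_i\mathbb E\|Z_i\|^r .$$

### A.3 Proof of Theorem 5.1

**Lower bound.** By (2.3), we may assume $a<1/2$ and $h>0$. We use the classical construction of test functions by infinite convolution (Hörmander, 1983, Section 1.3).

Let $K=C_2h^{-1/(1-2a)}$ with a large constant $C_2$, and put $n_l=2\lceil(2^{l+1}K)^{2a}\rceil$ for $l\ge0$. Let $\psi$ be the density of a sum of independent variables, of which $n_l$ are uniform on $[-2^{-l}/K,2^{-l}/K]$ for each $l$. Since $\sum_ln_l2^{-l}/K\lesssim K^{2a-1}$, the support of $\psi$ lies in $[-h/8,h/8]$ when $C_2$ is large. In particular $\psi^*(1),\psi^*(2)\ge1/2$. As the $n_l$ are even, $0\le\psi^*\le1$.

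If $2^lK\le|j|<2^{l+1}K$, then $\psi^*(j)\le(2\pi)^{-n_l}\le\upsilon_j$. On the other hand,
$$\psi^*(1)/\upsilon_1\ge e/2>1=\psi^*(0)/\upsilon_0 .$$
So $\psi^*(j)/\upsilon_j$ attains its maximum at some $k$ with $1\le k<K$.

Put $w_j=\frac12\upsilon_k\psi^*(j)/\psi^*(k)$. Then $0\le w_j\le\upsilon_j/2$, with equality on the right at $j=k$. Lemma A.1 applies with $C_0=2$ and the $k'\in\{1,2\}$ of parity opposite to $k$. It yields two laws in $\mathcal P_G$ with the same $g$ and the same variance of $Y$. Their covariance functions differ by a multiple of the periodization of $\psi(\cdot-\frac12)$, which vanishes at all lags $|t|\le\frac12-h$. The observations thus have the same law under both, and
$$\mathcal R_n(\mathcal P_G)\ge\tfrac14\|\beta^0-\beta^1\|_\omega^2\gtrsim K^{-2q}\asymp h^{2q/(1-2a)}.$$

**Upper bound when $a<1/2$ or $h=0$.** For a small constant $\delta>0$, let
$$m=\big\lfloor\min\{(\log n)^{1/(2a)},\ \delta h^{-1/(1-2a)}\}\big\rfloor,$$
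where the second entry is omitted if $h=0$. If $m=0$, $h>1/16$ or $\kappa n<2$, the claimed rate is of order one and the zero estimator suffices. Otherwise it is enough to construct an estimator with risk $O(m^{-2q})$.

Since $\sum_k|[X]_k|_4\lesssim1$, the curves are continuous and $\sup_t|X(t)|_4\lesssim1$. Let $t_i$ be the left end of $I_i$, and let $E=[h-\frac12,\frac12-h]$. For $t\in E$, put
$$\hat c(t)=\frac1n\sum_iX_i(t_i)X_i(t_i+|t|).$$
Let $\tilde c$ be the $L^2(E)$-projection of $\hat c$ on the trigonometric polynomials of degree at most $m$, and let $c_m=\sum_{|k|\le m}\lambda_ke_k$. Then
$$\mathbb E\|\tilde c-c_m\|_{L^2(E)}^2\le\mathbb E\|\hat c-c_m\|^2_{L^2(E)}\lesssim\frac1n+\sum_{|k|>m}\lambda_k^2\lesssim e^{-m^{2a}}.$$

We now use the trigonometric Remez inequality (Borwein and Erdélyi, 1995, Section 5.1). It states that a real trigonometric polynomial of degree at most $m$, bounded by one outside a subset of $\mathbb T$ of measure $z\le1/4$, is bounded by $e^{Cmz}$ everywhere, with an absolute constant $C$.

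For such a polynomial $P$, Chebyshev's inequality gives $|P|\le\sqrt{8m}\,\|P\|_{L^2(E)}$ outside a set of measure at most $2h+1/(8m)\le1/4$. Hence $\|P\|_\infty\lesssim\sqrt m\,e^{2Cmh}\|P\|_{L^2(E)}$. If $h>0$, then $mh\le\delta^{1-2a}m^{2a}$. For small $\delta$ we conclude that
$$\mathbb E\|\tilde c-c_m\|^2\lesssim e^{-m^{2a}/2}.$$

The estimator (4.2) satisfies $\mathbb E\|\hat g-g\|^2\lesssim1/n\le e^{-m^{2a}}$. With $m'=8^{-1/(2a)}m$, define
$$\tilde\beta=\sum_{|k|\le m'}\frac{[\hat g]_k}{\max([\tilde c]_k,\upsilon_k/d)}\,e_k .$$
For $|k|\le m'$ we have $\upsilon_k^{-2}\le e^{m^{2a}/4}$ and
$$|[\tilde\beta-\beta]_k|\le\frac d{\upsilon_k}\Big(|[\hat g-g]_k|+\sqrt\rho\,|[\tilde c-c_m]_k|\Big).$$
Therefore
$$\mathbb E\|\tilde\beta-\beta\|_\omega^2\lesssim m^{2\max(s,0)}e^{-m^{2a}/4}+m^{-2q}\lesssim m^{-2q}.$$

**Upper bound when $a\ge1/2$.** Here $\mathbb E\sum_k|[X]_k|e^{|k|/4}<\infty$, so $X$ is almost surely real analytic. Each fragment then determines its whole curve, and the preceding bound applies with $h=0$. □

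## References

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

H. Cardot and J. Johannes. Thresholding projection estimators in functional linear models. *J. Multivariate Anal.*, 101:395–408, 2010.

L. Cavalier and A. B. Tsybakov. Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields*, 123, 2002.

F. Comte and J. Johannes. Adaptive estimation in circular functional linear models. arXiv:0908.3392, 2009.

F. Comte and J. Johannes. Adaptive functional linear regression. *Ann. Statist.*, 40:2765–2797, 2012.

A. Delaigle, P. Hall, W. Huang and A. Kneip. Estimating the covariance of fragmented and other related types of functional data. *J. Amer. Statist. Assoc.*, 116, 2021.

M.-H. Descary and V. M. Panaretos. Recovering covariance from functional fragments. *Biometrika*, 106:145–160, 2019.

U. Einmahl and D. Li. Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.*, 360:6677–6693, 2008.

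M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 56:607–617, 2008.

P. Hall and J. L. Horowitz. Methodology and convergence rates for functional linear regression. *Ann. Statist.*, 35:70–91, 2007.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.

J. Johannes. Nonparametric estimation in functional linear models with second order stationary regressors. arXiv:0901.4266, 2009.

A. Kneip and D. Liebl. On the optimal reconstruction of partially observed functional data. *Ann. Statist.*, 48, 2020.

D. Kraus. Components and completion of partially observed functional data. *J. R. Stat. Soc. Ser. B*, 77, 2015.

Z. Lin, J.-L. Wang and Q. Zhong. Basis expansions for functional snippets. *Biometrika*, 108, 2021.

V. S. Rychkov. On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains. *J. London Math. Soc.*, 60, 1999.

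A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

K. G. Waghmare and V. M. Panaretos. The completion of covariance kernels. *Ann. Statist.*, 50, 2022.

Y. Wang et al. Functional linear regression for partially observed functional data. arXiv:2112.09784, 2021.

S. Yan and F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.
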